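# Carleman's Condition and Uniqueness for the Gradient Flow of the Smoothed Sliced Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient flow of the Gaussian-smoothed sliced Wasserstein distance underlies a method for differentially private generative modeling. Its existence theorem assumes a smooth positive target on a ball, a bounded initial density and a positive entropic regularization, and leaves uniqueness open. We prove existence for every target $\nu$ with a finite second moment. We prove uniqueness, with or without regularization, whenever $\nu$ satisfies Carleman's condition $\sum_p(\int|y|^p\,d\nu)^{-1/p}=\infty$. This criterion is optimal: in dimension $d\ge2$ and without regularization, every moment bound that violates it is met by a target for which two flows leave the same initial measure. For targets in a ball of radius $R$, including all empirical measures, we obtain the stability exponent $\sqrt{2/\pi}\,R/(\sigma d)$, whose dependence on the smoothing level $\sigma$ is optimal as $\sigma\to0$.

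## 1 Introduction

Adding Gaussian noise to random projections of a dataset protects its records and still allows distributions to be compared (Rakotomamonjy & Ralaivola, 2021). Sebag et al. (2023) turned this observation into a generative model. Their particles follow the Wasserstein gradient flow of

$$\mathcal F(\mu)=\mathcal E(\mu)+\lambda\mathcal H(\mu),\qquad \mathcal E(\mu)=\tfrac12\,\mathcal G_\sigma\mathcal{SW}_2^2(\mu,\nu).\tag{1}$$

Here $\nu$ is the target, $\mathcal G_\sigma\mathcal{SW}_2$ is the smoothed sliced Wasserstein distance, and $\mathcal H(\mu)=\int\rho\log\rho$ if $\mu$ has density $\rho$, with $\mathcal H(\mu)=+\infty$ otherwise.

Their Theorem 1 constructs such a flow when $\lambda>0$, the target has a smooth positive density on a ball, and the initial density is bounded. It does not cover an empirical target, nor does it say that the initial measure determines the flow. This raises the following question:

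*For which targets is the smoothed sliced Wasserstein flow well posed?*

We answer it in terms of moments. Theorem 1 gives existence for all targets with a finite second moment, and uniqueness under Carleman's condition, familiar from the moment problem. The target needs no density, and its support may be unbounded or disconnected. Theorem 2 shows that no weaker bound on the moments suffices. For instance, an exponential moment implies uniqueness, whereas $\int e^{|y|^\alpha}d\nu<\infty$ does not, for any $\alpha<1$.

**Notations.** We fix $\sigma>0$. Either $\Omega=\mathbb R^d$ and $\lambda\ge0$, or $\Omega$ is a compact convex set with nonempty interior and $\lambda>0$. When $\lambda=0$ the entropy is omitted. The set $\mathcal P_2(\Omega)$ consists of the probability measures on $\Omega$ with a finite second moment, and $\|\nu\|_p=(\int|y|^pd\nu)^{1/p}$. The uniform probability on $\mathbb S^{d-1}$ is written $d\theta$. The variable $Z$ is standard normal and independent of everything else, with density $\varphi$, CDF $\Phi$ and tail $\bar\Phi=1-\Phi$.

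## 2 Background and Related Work

### 2.1 Smoothed Sliced Wasserstein Distance

For $X\sim\mu$, let $\mu_\theta$ be the law of $\theta\cdot X+\sigma Z$. Then

$$\mathcal G_\sigma\mathcal{SW}_2^2(\mu,\nu)=\int\mathcal W_2^2(\mu_\theta,\nu_\theta)\,d\theta .$$

The optimal map from $\mu_\theta$ to $\nu_\theta$ is the smooth increasing function $T_\theta=F_{\nu_\theta}^{-1}\circ F_{\mu_\theta}$, where $F$ denotes a CDF. We set

$$\bar T_\theta(x)=\mathbb E\,T_\theta(x+\sigma Z),\qquad b[\mu](x)=\int\bar T_\theta(\theta\cdot x)\,\theta\,d\theta,\qquad v[\mu](x)=b[\mu](x)-\frac xd.\tag{2}$$

The field $-v[\mu]$ is the Wasserstein gradient of $\mathcal E$. This derivative goes back to Bayraktar et al. (2023), and Proposition 1 recovers it.

The drift printed by Sebag et al. (2023) differs from (2) in its sign, in the order of the two CDFs, and in omitting the average over $Z$. That average is needed. For $d=1$, the derivative of $x\mapsto\mathcal E(\delta_x)$ is $x$ minus the mean of $\nu$, whereas the unaveraged map gives the median of the smoothed target. We use (2) throughout.

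### 2.2 Wasserstein Gradient Flows

The scheme of Jordan et al. (1998) with step $h$ starts at $\mu^{h,0}=\mu_0$ and chooses

$$\mu^{h,k+1}\in\operatorname*{arg\,min}_{\mu\in\mathcal P_2(\Omega)}\ \mathcal F(\mu)+\frac1{2h}\mathcal W_2^2(\mu,\mu^{h,k}).\tag{3}$$

Put $\mu_t^h=\mu^{h,\lceil t/h\rceil}$. A *generalized minimizing movement* is a curve to which $\mu^h_t$ converges weakly, for every $t$, along some sequence $h\to0$. The associated continuity equation is

$$\partial_t\mu_t=-\operatorname{div}(v[\mu_t]\mu_t)+\lambda\Delta\mu_t.\tag{4}$$

**Definition 1.** A *solution* of (4) is a $\mathcal W_2$-continuous curve $(\mu_t)_{t\ge0}$ in $\mathcal P_2(\Omega)$ such that

$$\partial_t\mu_t+\operatorname{div}(u_t\mu_t)=0,\qquad u_t=v[\mu_t]-\lambda\nabla\rho_t/\rho_t,$$

against all test functions in $C_c^\infty((0,\infty)\times\mathbb R^d)$. If $\lambda>0$, we require for almost every $t$ that $\mu_t$ have finite entropy and a density $\rho_t\in W^{1,1}_{\rm loc}(\operatorname{int}\Omega)$, with $\int|\nabla\rho_t|^2/\rho_t$ locally integrable in $t\in(0,\infty)$.

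For bounded $\Omega$, this choice of test functions imposes the no-flux boundary condition.

Without smoothing, existence is due to Bonnotte (2013) for $\lambda=0$ and to Liutkus et al. (2019) for $\lambda>0$. The closest uniqueness result we know is that of Cozzi & Santambrogio (2026), for $\sigma=\lambda=0$. They prove semiconvexity and uniqueness among bounded densities, assuming a lower bound on the projected densities of $\nu$ that forces compact support. Carlier et al. (2022) obtain well-posedness on compact domains for a different regularization, entropic optimal transport.

### 2.3 Osgood-Type Uniqueness Criteria

Optimizing a family of $L^p$ bounds to obtain an Osgood modulus is an idea of Yudovich (1995). Osgood-type uniqueness arguments in Wasserstein distance appear in Loeper (2006), and Craig (2017) developed them into a theory for nonconvex gradient flows. Our uniqueness proof follows this pattern. Its new ingredient is a modulus that depends only on the moments of the target and holds on all of $\mathcal P_2$.

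For linear continuity equations, the sharpness of Osgood's criterion is shown by designing the vector field (Colombo & Kumar, 2026). Here the field is dictated by (2), and only $\nu$ and $\mu_0$ can be chosen. Our example passes a perturbation through infinitely many scales in finite time, in the spirit of the counterexamples to unique continuation of Pliś (1963) and Miller (1974).

## 3 Well-Posedness of the Smoothed Gradient Flow

Section 3.1 gives the well-posedness theorem. Sections 3.2 and 3.3 address the optimality of its moment condition and of its stability exponent. Complete proofs of the two theorems are in the appendices.

### 3.1 Existence, Uniqueness and Stability

Define

$$N_p=\|\nu\|_p+\sigma\sqrt p,\qquad \omega(s)=6\sigma\inf_{p\ge2,\ N_p<\infty}N_p\,(s/\sigma^2)^{1-1/p}.$$

**Theorem 1.** *Let $\nu\in\mathcal P_2(\mathbb R^d)$, and let $\mu_0\in\mathcal P_2(\Omega)$ satisfy $\mathcal F(\mu_0)<\infty$.*

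*(a) A generalized minimizing movement exists, and each one solves (4).*

*(b) Suppose that*

$$\sum_{p\ge2}\frac1{\|\nu\|_p}=\infty.\tag{C}$$

*Then $\int_0^1ds/\omega(s)=\infty$, and for any two solutions the function $y(t)=\mathcal W_2^2(\mu_t,\tilde\mu_t)$ satisfies $y'\le4\omega(y)$ almost everywhere. The solution from $\mu_0$ is therefore unique, and $\mu^h_t\to\mu_t$ weakly as $h\to0$, for every $t$ and every choice of minimizers.*

*(c) Suppose that $\nu$ is supported in $\overline B(0,R)$, and put $\kappa=\sqrt{2/\pi}\,R/(\sigma d)$. Then every $\mu_0\in\mathcal P_2(\Omega)$, even one of infinite entropy, has a unique solution. The scheme (3) converges to it in $\mathcal W_2$, and any two solutions satisfy*

$$\mathcal W_2(\mu_t,\tilde\mu_t)\le e^{\kappa t}\,\mathcal W_2(\mu_0,\tilde\mu_0).\tag{5}$$

*Proof sketch.* **(1)** All three parts rest on the following expansion, valid along every coupling.

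**Proposition 1.** *Let $X,H$ be square-integrable random vectors, let $\mu,\tilde\mu$ be the laws of $X$ and $X+H$, and set*

$$\mathcal D=\mathcal E(\mu)-\mathcal E(\tilde\mu)-\mathbb E\big[v[\mu](X)\cdot H\big]+\frac{\mathbb E|H|^2}{2d}.$$

*Then $0\le\mathcal D\le\omega(\mathbb E|H|^2)$. In the setting of (c), $\mathcal D\le\frac12(\kappa+\frac1d)\mathbb E|H|^2$.*

The Gaussian average bounds the increments of $\bar T_\theta$ by the size of $T_\theta$. That size is known, because $T_\theta(\theta\cdot X+\sigma Z)$ has law $\nu_\theta$ whatever $\mu$ is.

**(2)** The lower bound on $\mathcal D$ gives the Euler–Lagrange equation of (3), and compactness gives (a). The upper bounds control the distance between two solutions. See Appendix A. ∎

Every target and initial measure allowed by Sebag et al. (2023, Theorem 1) falls under part (c). In that case the proof also shows that $v[\mu]$ is globally Lipschitz, uniformly in $\mu$. Hence the SDE $dX_t=v[\mu_t](X_t)dt+\sqrt{2\lambda}\,dW_t$ on $\mathbb R^d$ has a unique strong solution from every point, a property that their Theorem 2 assumes. Part (b) covers many unbounded targets, including all log-concave ones, for which $\|\nu\|_p=O(p)$.

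### 3.2 Sharpness of Carleman's Condition

**Theorem 2.** *Let $d\ge2$, $\Omega=\mathbb R^d$ and $\lambda=0$. Let $(A_p)_{p\ge2}$ be a positive nondecreasing sequence with $\sum_p1/A_p<\infty$. There are a target with $\|\nu\|_p\le A_p$ for all integers $p\ge2$ and two distinct solutions of (4) with the same initial measure $\mu_0\in\mathcal P_2(\mathbb R^d)$. Both satisfy the energy identity*

$$\mathcal E(\mu_t)+\int_0^t\|v[\mu_s]\|_{L^2(\mu_s)}^2\,ds=\mathcal E(\mu_0).$$

*Proof sketch.* **(1)** The initial measure consists of widely separated pairs of nearly coincident atoms. The $n$th pair has mass $e^{-p_n}$, where $p_n$ grows geometrically. The tail of the target pulls this pair apart, at a rate about $2\beta_n$ in one direction and $\beta_n$ in another. The moment bound allows $\beta_n$ to be of order up to $A_{p_n}$.

**(2)** In the first solution, each pair opens in its slow direction. In the second, pair $n+1$ opens early and tilts pair $n$ by an angle $e^{-O(p_{n+1})}$. The tilt is amplified within a time $O(p_{n+1}/\beta_n)$, so pair $n$ also opens early.

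**(3)** When $\sum1/A_p<\infty$, these delays can be made summable. The perturbation can then start at level $n=\infty$, where it does not alter the initial measure. See Appendix B. ∎

Thus, for $d\ge2$ and $\lambda=0$, the bounds $\|\nu\|_p\le A_p$ guarantee uniqueness **if and only if** $\sum1/A_p=\infty$. Choosing $A_p=p^\gamma$ with $1<\gamma<1/\alpha$ gives the example with $\int e^{|y|^\alpha}d\nu<\infty$ announced in Section 1.

### 3.3 Toy Problem

Take $\lambda=0$ and $\nu=\frac12(\delta_{Re_1}+\delta_{-Re_1})$. By symmetry, $\delta_0$ is stationary and the flow preserves the family $\frac12(\delta_{se_1}+\delta_{-se_1})$. As $s\to0$,

$$\dot s/s\longrightarrow\int\theta_1^2\,\bar T_\theta'(0)\,d\theta-\frac1d,$$

where $T_\theta$ is computed at $\mu=\delta_0$.

The monotone coupling maximizes correlation. Comparing it with the coupling of $Z$ and $R|\theta_1|\operatorname{sign}Z+\sigma Z'$, for an independent standard normal $Z'$, gives

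$$\bar T_\theta'(0)=\sigma^{-1}\mathbb E[Z\,T_\theta(\sigma Z)]\ge\sqrt{2/\pi}\,R|\theta_1|/\sigma .$$

Any exponent valid in (5) is therefore at least $\sqrt{2/\pi}\,(R/\sigma)\int|\theta_1|^3d\theta-1/d$. Linear growth in $R/\sigma$ is unavoidable in every fixed dimension, and for $d=1$ the best exponent lies in $[\kappa-1,\kappa]$.

## 4 Conclusion

The smoothed sliced Wasserstein flow exists for every target with a finite second moment and is unique under Carleman's condition. For the unregularized flow in dimension at least two, this is the exact threshold among moment bounds. We do not know whether the condition can be weakened when $\lambda>0$ or $d=1$, nor whether both solutions in Theorem 2 are limits of the scheme (3).

**Broader Impact Statement.** These results concern the continuous flow. They provide no privacy guarantee for an implementation.

## References

- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008. Cited as AGS.
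- D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.
- E. Bayraktar, I. Ekren, X. Zhang. A smooth variational principle on Wasserstein space. *Proc. AMS*, 2023. arXiv:2209.15028.
- N. Bonnotte. *Unidimensional and Evolution Methods for Optimal Transportation*. PhD thesis, 2013.
- G. Carlier, L. Chizat, M. Laborde. Displacement smoothness of entropic optimal transport. arXiv:2210.00225, 2022.
- R. Colombo, A. Kumar. Sharpness of the Osgood criterion for the continuity equation with divergence-free vector fields. arXiv:2601.12096, 2026.
- G. Cozzi, F. Santambrogio. λ-geodesic convexity of the squared sliced-Wasserstein distance. arXiv:2610.20972, 2026.
- K. Craig. Nonconvex gradient flow in the Wasserstein metric and applications to constrained nonlocal interactions. *Proc. London Math. Soc.*, 2017.
- R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 1998.
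- A. Liutkus, U. Şimşekli, S. Majewski, A. Durmus, F.-R. Stöter. Sliced-Wasserstein flows: nonparametric generative modeling via optimal transport and diffusions. *ICML*, 2019.
- G. Loeper. Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *J. Math. Pures Appl.*, 2006.
- K. Miller. Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients. *Arch. Ration. Mech. Anal.*, 1974.
- A. Pliś. On non-uniqueness in Cauchy problem for an elliptic second order differential equation. *Bull. Acad. Polon. Sci.*, 1963.
- A. Rakotomamonjy, L. Ralaivola. Differentially private sliced Wasserstein distance. *ICML*, 2021.
- I. Sebag, M. S. Pydi, J.-Y. Franceschi, A. Rakotomamonjy, M. Gartrell, J. Atif, A. Allauzen. Differentially private gradient flow based on the sliced Wasserstein distance. arXiv:2312.08227, 2023.
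- V. I. Yudovich. Uniqueness theorem for the basic nonstationary problem in the dynamics of an ideal incompressible fluid. *Math. Res. Lett.*, 1995.

## A Proof of Theorem 1

For $X\sim\mu$, the variable $T_\theta(\theta\cdot X+\sigma Z)$ has law $\nu_\theta$. For $p\ge2$ its $L^p$ norm is at most $N_p$. By Jensen's inequality, so are those of $\bar T_\theta(\theta\cdot X)$ and $b[\mu](X)$.

**Proof of Proposition 1.** Fix $\theta$, drop it from $T_\theta$, and write $X,H$ for $\theta\cdot X,\theta\cdot H$. Let $\mathcal C(X)$ be the maximum of $\mathbb E[(X+\sigma Z)V]$ over couplings with $V\sim\nu_\theta$. It is attained at $V=T(X+\sigma Z)$. Put

$$D(H)=\mathcal C(X+H)-\mathcal C(X)-\mathbb E[H\bar T(X)].$$

Since $\frac12\mathcal W_2^2(\mu_\theta,\nu_\theta)=\frac12\mathbb EX^2-\mathcal C(X)+\text{const}$, we have $\mathcal D=\int D\,d\theta$.

Using $V$ as a competitor for $X+H$ shows that $D\ge0$. Thus $\mathcal C$ has a subgradient at every point, so $\mathcal C$ and $D$ are convex. Let $\tilde V$ be the optimizer for $X+H$, let $p\ge2$, and let $p'=p/(p-1)$. The subgradient inequality at $X+H$ gives

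$$D(H)\le\mathbb E[H(\tilde V-V)]\le2N_p\|H\|_{p'}.\tag{6}$$

Next, let $\psi$ be a primitive of $T$. The Fenchel inequality $xy\le\psi(x)+\psi^*(y)$ is an equality at $(X+\sigma Z,V)$, where both terms are integrable. Hence

$$D(H)\le\mathbb E\int_0^H\big(\bar T(X+s)-\bar T(X)\big)\,ds.\tag{7}$$

Put $n(x)=\|T(x+\sigma Z)\|_2$, so that $\|n(X)\|_p\le N_p$. For $|s|\le\sigma$, Cauchy–Schwarz gives

$$|\bar T(x+s)-\bar T(x)|=\Big|\mathbb E\big[T(x+\sigma Z)(e^{sZ/\sigma-s^2/2\sigma^2}-1)\big]\Big|\le n(x)\sqrt{e^{s^2/\sigma^2}-1}\le\frac{2n(x)|s|}\sigma .$$

Consequently $D(H)\le\sigma N_p\|(H/\sigma)^2\|_{p'}$ whenever $|H|\le\sigma$. For general $H$, put $\eta=2H/\sigma$. Convexity, this bound and (6) yield

$$D(H)\le\tfrac12D(\sigma\eta1_{|\eta|\le1})+\tfrac12D(\sigma\eta1_{|\eta|>1})\le\tfrac32\sigma N_p(\mathbb E\eta^2)^{1/p'}.$$

Here we used $|\eta|^{2p'}\le\eta^2$ on the first event and $|\eta|^{p'}\le\eta^2$ on the second. Integrating in $\theta$ and optimizing in $p$ proves the bound by $\omega$.

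For the last assertion, we use a classical consequence of the concavity of $\varphi\circ\Phi^{-1}$ (compare Bakry & Ledoux, 1996). By Jensen's inequality, the CDF $F(z)=\mathbb E\Phi((z-X)/\sigma)$ satisfies

$$\sigma F'\le\varphi(\Phi^{-1}(F)).\tag{8}$$

Thus $\sigma\Phi^{-1}\circ F$ is $1$-Lipschitz. If $\nu$ is supported in $\overline B(0,R)$, then $\Phi((z-R)/\sigma)\le F_{\nu_\theta}(z)\le\Phi((z+R)/\sigma)$, so $|T-\sigma\Phi^{-1}\circ F|\le R$. Therefore

$$0\le\bar T'(x)=\sigma^{-1}\mathbb E[Z\,T(x+\sigma Z)]\le1+R\,\mathbb E|Z|/\sigma=1+d\kappa .$$

Insert this in (7) and integrate in $\theta$. ∎

**Lemma 1.** *If $X_k\to X$ almost surely, with laws $\mu_k$ and $\mu$, then $b[\mu_k](X_k)\to b[\mu](X)$ in $L^2$.*

*Proof.* For each $\theta$ the smoothed CDFs converge uniformly. Hence the variables $F_{\nu_\theta}^{-1}\circ F_{(\mu_k)_\theta}(\theta\cdot X_k+\sigma Z)$ converge almost surely to $T_\theta(\theta\cdot X+\sigma Z)$. They all have law $\nu_\theta$, so they converge in $L^2$. Average over $Z$ and use dominated convergence in $\theta$. ∎

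**Proof of Theorem 1.**

*Step (1): the scheme.* The functional $\mathcal E$ is nonnegative and, by Fatou's lemma, weakly lower semicontinuous. The entropy is weakly lower semicontinuous on sets of bounded second moment, and $\mathcal H(\mu)\ge-C(1+\|\mu\|_2)$. Thus (3) has minimizers.

Put $Q_k=h^{-1}\sum_{j<k}\mathcal W_2^2(\mu^{h,j+1},\mu^{h,j})$. Minimality and the triangle inequality give

$$\mathcal F(\mu^{h,k})+Q_k/2\le\mathcal F(\mu_0),\qquad\|\mu^{h,k}\|_2\le\|\mu_0\|_2+\sqrt{khQ_k}.$$

On bounded time intervals, these inequalities bound $Q_k$, the second moments and $\lambda\mathcal H$. They also give $\mathcal W_2(\mu^h_t,\mu^h_s)\le C\sqrt{|t-s|+h}$. By the Arzelà–Ascoli argument (AGS, Proposition 3.3.1), generalized minimizing movements exist. Each is $\mathcal W_2$-continuous and has finite entropy if $\lambda>0$.

*Step (2): the Euler–Lagrange equation.* Let $(X,X^-)$ optimally couple $\mu=\mu^{h,k+1}$ and $\mu^{h,k}$, and put $u=(X-X^-)/h$. Replace $X$ by $X+sH$. Since $\mathcal D\ge0$, the non-entropic part of the objective in (3) increases by at most $s\,\mathbb E[(u-v[\mu](X))\cdot H]+O(s^2)$.

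If $\lambda=0$, both $H$ and the sign of $s$ are arbitrary, so $u=v[\mu](X)$.

If $\lambda>0$, then $\mu$ has a density $\rho$, and $u$ is a function of $X$ by Brenier's theorem. Take $H=\zeta(X)$ with $\zeta\in C_c^\infty(\operatorname{int}\Omega;\mathbb R^d)$. The entropy changes by $-s\int\operatorname{div}\zeta\,d\mu+O(s^2)$. Hence $\lambda\nabla\rho=(v[\mu]-u)\rho$ in $\operatorname{int}\Omega$.

*Step (3): the limit.* For a test function $f$,

$$\Big|\int f\,d(\mu^{h,k+1}-\mu^{h,k})-h\int\nabla f\cdot u\,d\mu^{h,k+1}\Big|\le\tfrac12\|D^2f\|_\infty\mathcal W_2^2(\mu^{h,k+1},\mu^{h,k}).$$

These errors sum to $O(h)$. By Skorokhod's representation and Lemma 1, $v[\mu^h_t]\mu^h_t\to v[\mu_t]\mu_t$ weakly for each $t$, with locally uniformly bounded mass.

If $\lambda>0$, Steps (1) and (2) bound $\nabla\rho^h/\rho^h$ in $L^2(\mu^h_t\,dt)$ on bounded time intervals. Along a subsequence, the corresponding vector measures converge to $w\,\mu_t\,dt$ with $w\in L^2(\mu_t\,dt)$ (AGS, Theorem 5.4.4). Testing inside $\Omega$ identifies $w\rho_t=\nabla\rho_t$. Passing to the limit in the discrete equation proves (a).

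*Step (4): uniqueness.* We use two standard facts. Let $(X,\tilde X)$ optimally couple two solutions at time $t$.

- The function $y$ is locally absolutely continuous on $(0,\infty)$, and $y'\le2\,\mathbb E[(u_t(X)-\tilde u_t(\tilde X))\cdot(X-\tilde X)]$ almost everywhere (AGS, Lemma 4.3.4 and Sections 8.3–8.4).
- On a convex domain, $\nabla\rho/\rho\in L^2(\mu)$ is a subgradient of the displacement convex functional $\mathcal H$. The entropy terms therefore contribute a nonpositive amount to this bound (AGS, Sections 10.1.1 and 10.4).

Add the two instances of Proposition 1 obtained by exchanging $X$ and $\tilde X$. This gives

$$\mathbb E\big[(v[\mu_t](X)-v[\tilde\mu_t](\tilde X))\cdot(X-\tilde X)\big]\le2\omega(y),$$

and the bound $\kappa y$ in the setting of (c). Hence $y'\le4\omega(y)$, and (5) holds in that setting.

For $s=\sigma^2e^{-p}$ we have $\omega(s)\le6eN_ps/\sigma$. Therefore

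$$\int_0^{\sigma^2e^{-2}}\frac{ds}{\omega(s)}\ge\frac\sigma{6e}\int_2^\infty\frac{dp}{N_p}.$$

Under (C) the last integral diverges, by Cauchy condensation and the bound $2^k/N_{2^k}\ge\frac12\min(2^k/\|\nu\|_{2^k},2^{k/2}/\sigma)$. Osgood's lemma gives uniqueness. Every sequence $h\to0$ then has a subsequence along which the scheme converges to this solution, which proves (b).

*Step (5): arbitrary initial measures.* In the setting of (c), Proposition 1 says that $X\mapsto\mathcal E(\operatorname{law}X)+\frac\kappa2\mathbb E|X|^2$ is convex. Since $\mathcal H$ is convex along generalized geodesics, $\mathcal F$ is $(-\kappa)$-convex along them.

For such a lower semicontinuous coercive functional, the scheme converges in $\mathcal W_2$ from every point in the closure of its domain, here $\mathcal P_2(\Omega)$. The limits form a continuous semigroup with finite energy at positive times (AGS, Theorems 4.0.4 and 11.2.1). Applying (a) from each positive time shows that they solve (4). ∎

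## B Proof of Theorem 2

By dilation we may assume $\sigma=1$. Let $K\ge256$ be an integer, to be fixed in Section B.3 as a function of $d$. Put

$$p_n=K^n,\qquad m_n=e^{-p_n},\qquad D_n=m_n^{-1/3},\qquad\ell_n=p_n^{2/3}.$$

Constants $C$ depend only on $d$, and in particular not on the choice of $K$. We write $P_n$ for $\exp(C'\ell_n)$, where $C'$ depends only on $d$ and $K$ and may change from line to line. Thus $P_{n+1}$ and all fixed powers of $p_n$ are absorbed in $P_n$. For fixed $\gamma>0$, we have $P_nm_n^\gamma\to0$, and $e^{-\gamma\ell_n^2}$ is eventually smaller than any fixed power of $m_n$.

The estimates below hold for $n\ge n_0$, where $n_0$ is chosen last and sufficiently large. They are uniform in $n$ and in the truncation level $N$.

### B.1 The Target

Set

$$\alpha_n=\sum_{k\ge1}2^{-|k-n|}\frac{p_k}{A_{p_k}},\qquad w_n=\frac{p_n}{12K\alpha_n}.$$

Cauchy condensation gives $\sum\alpha_n<\infty$. Also $\alpha_{n+1}/\alpha_n\in[1/2,2]$. Hence

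$$\frac K2\le\frac{w_{n+1}}{w_n}\le2K,\qquad w_n\le\frac{A_{p_n}}{12K},\qquad\sum_n\frac{p_{n+1}}{w_n}<\infty,\tag{9}$$

and $p_n\le w_n\le p_n^2$ for $n\ge n_0$.

Let $Y$ be the symmetric real random variable with upper quantile function

$$q(u)=\sum_{k>n_0}w_k(1-u/m_k)_+,\qquad0<u\le\tfrac12,$$

and let $\nu$ be the law of $Ye_1$. By Minkowski's inequality and (9), for every $n\ge1$,

$$\|Y\|_{p_n}\le2\sum_{k>n_0}w_ke^{-p_k/p_n}\le6w_n.\tag{10}$$

For $p_n\le p\le p_{n+1}$, this gives $\|Y\|_p\le12Kw_n\le A_p$. The bound also holds for $p\le K$, because $\|Y\|_K\to0$ as $n_0\to\infty$. So $\nu$ has the required moments.

For $a\in[0,1]$, let $q_a$ be the upper quantile function of $aY+Z$. The measure $\nu_\theta$ corresponds to $a=|\theta_1|$.

**Lemma 2.** *The function $q_a$ is convex on $(0,1/2]$. For $e^{-p_n^2}\le u\le1/4$,*

$$\frac1{P_nu}\le-q_a'(u)\le\frac{P_n}u,\qquad|q_a''(u)|\le\frac{P_n}{u^2},\qquad|\partial_aq_a'(u)|\le\frac{P_n}u.$$

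*Proof.* Since $q$ is convex, the law of $aY$ is a mixture of centered uniform laws and $\delta_0$. Thus the density $f$ of $aY+Z$ decreases on $[0,\infty)$. Convexity follows from $q_a'=-1/f(q_a)$.

Take $k=2p_n^2$. By (10), $\|Y\|_k\le P_n$, so Markov's inequality gives $q_a(u/2)\le P_n$. By convexity, $-q_a'(u)\le2q_a(u/2)/u\le P_n/u$. The lower bound follows from (8).

At $z=q_a(u)$ we now have $f(z)\ge e^{-k}$. Let $\langle\cdot\rangle$ denote expectation given $aY+Z=z$. Bayes' formula gives $\langle|Y|^k\rangle\le e^k\|Y\|_k^k$ and $\langle|Z|^k\rangle\le e^kk^{k/2}$. Therefore

$$\partial_zf/f=-\langle Z\rangle,\qquad\partial_af/f=\langle YZ\rangle,\qquad\partial_aq_a=\langle Y\rangle$$

are bounded in absolute value by $P_n$. Differentiating $q_a'=-1/f(q_a)$ gives the remaining bounds. ∎

### B.2 Interactions Between Pairs of Atoms

All atoms lie in the plane spanned by $e_1,e_2$, which the dynamics preserves by symmetry. Matrices are restricted to this plane. Put $\vartheta_n=(e_1+(-1)^ne_2)/\sqrt2$, so that $\vartheta_n\perp\vartheta_{n+1}$.

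A *configuration* $U=(X_n,S_n)_{n_0\le n\le N}$ has, at level $n$, two atoms of equal mass at $X_n\pm S_n$. Level $n>n_0$ has total mass $m_n$. Level $n_0$ carries the remaining mass, which exceeds $m_{n_0}$. We call $U$ *admissible* at time $t\in[0,1]$ if

$$|X_n-e^{-t/d}D_n\vartheta_n|\le p_n^3,\qquad|S_n|\le p_n^3\qquad\text{for all }n.$$

Let $b$ be the field (2) of this measure, and define

$$V_n=\tfrac12\big(b(X_n+S_n)+b(X_n-S_n)\big),\qquad M_n=\tfrac12\int_{-1}^1Db(X_n+sS_n)\,ds .$$

The matrix $M_n$ is symmetric. The atoms move with velocity $v$ exactly when

$$\dot X_n=V_n-X_n/d,\qquad\dot S_n=L_nS_n,\qquad L_n:=M_n-I/d.\tag{11}$$

For two configurations $U,\tilde U$, the prefix $\delta$ denotes the value at $\tilde U$ minus the value at $U$. We put $\Delta_k=|\delta X_k|+|\delta S_k|$.

**Lemma 3.** *Let $U,\tilde U$ be admissible at the same time, and put*

$$R_n=\frac{P_n}{D_n}\sum_{k\le n}\Delta_k+\sum_{k>n}\frac{P_km_k}{m_nD_k}\Delta_k .$$

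*Then $|\delta V_n|\le R_n$ and $|\delta(M_nS_n)|\le Cw_n|\delta S_n|+R_n$. If $|S_n|,|\tilde S_n|\le1$, then also $\|\delta M_n\|\le Cw_n|\delta S_n|+R_n$.*

*Proof.* Fix $\theta$ and let $\xi_j$ be the projected atoms. Let $\pi_j(z)$ be the conditional probability of atom $j$ given that the smoothed projection equals $z$. It is proportional to the mass of $j$ times $\varphi(z-\xi_j)$.

An atom $i$ of level $n$ has mass at least $m_n/2$. By (10),

$$\|T(\xi_i+Z)\|_{p_n}\le(2/m_n)^{1/p_n}(6w_n+\sqrt{p_n})\le Cw_n .\tag{12}$$

Integration by parts and Hölder's inequality, using $Ze^{Z^2/4}\in L^{4/3}$, give

$$\int e^{-(z-\xi_i)^2/4}\,T'(z)\,dz\le Cw_n.\tag{13}$$

Move along the segment from $U$ to $\tilde U$, which consists of admissible configurations, and denote the derivative by a dot. Differentiating the CDF gives $\dot T=-T'\sum_j\pi_j\dot\xi_j$. For $x=\theta\cdot(X_n+sS_n)$, the total derivatives of $\bar T(x)$ and $\bar T'(x)$ are therefore

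$$\sum_j(\dot x-\dot\xi_j)\int\psi(z-x)\,\pi_j(z)T'(z)\,dz,\tag{14}$$

with $\psi(z)=\varphi(z)$ and $\psi(z)=z\varphi(z)$ respectively. In all the cases needed, $x$ is within distance $2$ of some $\xi_i$ of level $n$. Then $|\psi(z-x)|\le\chi(z-\xi_i)$, where $\chi(z)=3\varphi(z)e^{3|z|}$. The bound (13) justifies the differentiation.

The atoms $j$ of level $n$ contribute at most $Cw_n|\delta S_n|$, by (13). In $V_n$ their contributions cancel, because atoms of equal mass satisfy $\varphi(z-\xi_i)\pi_j=\varphi(z-\xi_j)\pi_i$.

Now let $j$ belong to a level $k\ne n$. Put $l=\max(n,k)$ and $I_{ij}=\int\chi(z-\xi_i)\pi_jT'dz$. Since $|X_n-X_k|\ge D_l/2$, the strip

$$\Sigma_{nk}=\{\theta:\ |\theta\cdot(X_n-X_k)|\le3p_l^3\}$$

has measure at most $P_l/D_l$.

By (13), the range $|z-\xi_i|>\ell_l$ contributes at most $Cw_ne^{-\ell_l^2/8}$ to $I_{ij}$. On the remaining range there are two useful bounds. If $\theta\notin\Sigma_{nk}$, then $|z-\xi_j|\ge2\ell_l$, so $\pi_j\le2m_n^{-1}e^{-3\ell_l^2/2}$. If $k>n$, then $\chi(z-\xi_i)\pi_j\le3e^{3\ell_k}(m_k/m_n)\varphi(z-\xi_j)$. Applying (13) to $i$ or to $j$ gives

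$$I_{ij}\le\begin{cases}e^{-\ell_l^2/9}&\text{if }\theta\notin\Sigma_{nk},\\ P_km_k/m_n&\text{if }k>n,\\ Cw_n&\text{always}.\end{cases}\tag{15}$$

Integrate in $\theta$ and use $|\dot x-\dot\xi_j|\le\Delta_n+\Delta_k$. The multiples of $\Delta_n$ are absorbed in the first term of $R_n$. ∎

Equations (12)–(14) hold without admissibility, so the finite system (11) is globally Lipschitz. By (12), $|b|\le Cw_n$ at the atoms of level $n$. Solutions with $X_n(0)=D_n\vartheta_n$ and $|S_n(0)|\le1$ therefore remain admissible on $[0,1]$.

We next compute $M_n$ for an admissible configuration with $n>n_0$ and $S_n=0$. In this case

$$M_n=\int\Lambda_\theta\,\theta\theta^{\mathsf T}d\theta,\qquad\Lambda_\theta=\int z\varphi(z)\,T_\theta(\theta\cdot X_n+z)\,dz .$$

Put $G_s(x)=\frac12(\bar\Phi(x-s)+\bar\Phi(x+s))$. We claim that, if $\theta\cdot\vartheta_n\ge\frac12D_n^{-1/2}$, then

$$\Lambda_\theta=\int_{|z|\le\ell_n}z\varphi(z)\,q_a\big(m_n\bar\Phi(z)+m_{n+1}G_s(z-y)\big)\,dz+O(m_{n+1}^2).\tag{16}$$

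Here $a=|\theta_1|$, $s=\theta\cdot S_{n+1}$ and $y=\theta\cdot(X_{n+1}-X_n)$. For $n=N$ the term containing $G_s$ is absent.

To see this, note that $T_\theta$ is $q_a$ composed with the tail function of $\mu_\theta$. The range $|z|>\ell_n$ is negligible by (12). The levels below $n$ project at least $D_n^{1/2}/4$ to the left of $\theta\cdot X_n$. Together with the levels above $n+1$, they add at most $3m_{n+2}$ to the argument of $q_a$. By Lemma 2, this changes the integral by at most $P_nm_{n+2}/m_n\le m_{n+1}^2$.

**Lemma 4.** *There are $c_*>0$ and $r\in(0,1/2]$, depending only on $d$, such that the following holds with $\beta_n=c_*w_n$. For admissible configurations with $n>n_0$ and $|S_n|\le r$,*

$$\|L_n/\beta_n-\operatorname{diag}(2,1)\|\le1/100 .$$

*Proof.* By Lemma 3, setting $S_n=0$ changes $M_n$ by at most $Cw_nr$. Suppose then that $S_n=0$. We have $\Lambda_{-\theta}=\Lambda_\theta$ and $|\Lambda_\theta|\le Cw_n$. So (16) applies outside a set of directions contributing $o(w_n)$.

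In (16), dropping the term containing $G_s$ and extending the integral to $\mathbb R$ costs $o(1)$, by Lemma 2 and (10). The quantile functions of $aY+Z$ and $aY$ differ by at most $\|Z\|_{p_n}\le\sqrt{p_n}$ in $L^{p_n}(0,1)$. Hölder's inequality therefore gives

$$\Lambda_\theta=|\theta_1|\,\mathbb E[Z\,q(m_n\bar\Phi(Z))]+O(\sqrt{p_n})=\frac{|\theta_1|w_n}{2\sqrt\pi}+o(w_n).$$

Indeed, the $n$th term of $q$ contributes $w_n\mathbb E[Z\Phi(Z)]=w_n/(2\sqrt\pi)$. A term $k<n$ contributes at most $w_km_n/m_k$, and a term $k>n$ at most $w_k(m_k/m_n)^{1/2}$.

Finally, $\int|\theta_1|\theta\theta^{\mathsf T}d\theta$ is a positive multiple of $\operatorname{diag}(2,1)$, because $\int_0^{2\pi}|\cos|^3=2\int_0^{2\pi}|\cos|\sin^2$. Choose $r$ small. ∎

The next lemma describes how the opening of pair $n+1$ tilts pair $n$. The strength of this effect is

$$c_n=\frac{m_{n+1}}{m_nD_{n+1}},\qquad\text{which satisfies}\qquad c_n/D_n\ge m_{n+1}^2 .$$

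We write $U^\circ$ for the configuration $U$ with $S_{n+1}$ replaced by $0$.

**Lemma 5.** *For $n_0<n<N$ there is a function $J_n(t,s)$ such that*

$$0\le J_n(t,s)\le P_nc_n|s|,\qquad J_n(t,s)\ge c_n/P_n\quad\text{if }|s|\ge r/200,$$

*and such that every $U$ admissible at time $t$ with $S_n=0$ satisfies*

$$\big\|M_n(U)-M_n(U^\circ)+J_n(t,\vartheta_n\cdot S_{n+1})\,\vartheta_n\vartheta_n^{\mathsf T}\big\|\le P_nc_n/D_n.$$

*Proof.* Put $\varepsilon=m_{n+1}/m_n$.

*Step (1): reduction to one integral.* Write the projection of $\theta$ onto the plane as $\varrho\vartheta$, where $\vartheta$ is uniform on the circle and independent of $\varrho\in(0,1]$. By (14) and (15), the directions outside $\Sigma_{n,n+1}$ contribute at most $P_nc_n/D_n$. So do those with $\varrho\le D_n^{-1/2}$, since $\theta\theta^{\mathsf T}$ has norm $\varrho^2$ on the plane.

Fix $\varrho>D_n^{-1/2}$. We have $X_{n+1}-X_n=e^{-t/d}D_{n+1}(\vartheta_{n+1}+O(D_n^{-2}))$. The strip thus consists of two antipodal arcs within $O(D_n^{-2})$ of $\pm\vartheta_n$, which contribute equally. On the arc near $\vartheta_n$, (16) shows that $\Lambda_\theta(U)-\Lambda_\theta(U^\circ)$ equals, up to $O(m_{n+1}^2)$,

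$$E(a,s,y)=\int_{|z|\le\ell_n}z\varphi(z)\Big[q_a\big(m_n\bar\Phi(z)+m_{n+1}G_s(z-y)\big)-q_a\big(m_n\bar\Phi(z)+m_{n+1}G_0(z-y)\big)\Big]dz.$$

Lemma 2 gives $|E|+|\partial_aE|+|\partial_sE|\le P_n\varepsilon$. Within the allowed error, we may therefore replace $a$, $s$ and $\theta\theta^{\mathsf T}$ by $\varrho/\sqrt2$, $\varrho\vartheta_n\cdot S_{n+1}$ and $\varrho^2\vartheta_n\vartheta_n^{\mathsf T}$.

Parametrize the arc by $y\in[-3p_{n+1}^3,3p_{n+1}^3]$. Its measure is $(1+O(D_n^{-2}))\,e^{t/d}dy/(2\pi\varrho D_{n+1})$. Outside this interval, $|E|\le P_n\varepsilon\bar\Phi(|y|/3)$, so the integral may be extended to $\mathbb R$. By Fubini's theorem, $\int E\,dy=-j_a(s)$, where

$$j_a(s)=\int_{\mathbb R}\big[\Psi_a(G_0(x))-\Psi_a(G_s(x))\big]dx,\qquad\Psi_a(\gamma)=\int_{|z|\le\ell_n}z\varphi(z)\,q_a(m_n\bar\Phi(z)+m_{n+1}\gamma)\,dz .$$

This proves the expansion with

$$J_n(t,s)=\frac{e^{t/d}}{\pi D_{n+1}}\,\mathbb E\big[\varrho\,j_{\varrho/\sqrt2}(\varrho s)\,1_{\varrho>D_n^{-1/2}}\big].$$

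*Step (2): size and sign.* Lemma 2 gives $|\Psi_a'|\le P_n\varepsilon$ on $[0,1]$, so $|j_a(s)|\le P_n\varepsilon|s|$.

In $\Psi_a''$, the range $z<0$ contributes at least $-P_n\varepsilon^2$, and the range $[0,1]$ contributes a nonnegative amount. Since $q_a''\ge0$, the range $[1,\ell_n]$ contributes at least

$$\frac{m_{n+1}^2}{m_n}\Big[q_a'\big(m_n\bar\Phi(1)+m_{n+1}\gamma\big)-q_a'\big(m_n\bar\Phi(\ell_n)+m_{n+1}\gamma\big)\Big]\ge\frac{m_{n+1}^2}{m_n}\Big[\frac1{P_nm_{n+1}}-\frac{P_n}{m_n}\Big].$$

Thus $\Psi_a''\ge\varepsilon/P_n$. In particular, $\Psi_a(\gamma)+\Psi_a(1-\gamma)$ has derivative at most $-(\varepsilon/P_n)(1-2\gamma)$ on $[0,1/2]$.

We have $G_s(-x)=1-G_s(x)$. For $x>0$, the value $G_s(x)$ is below $1/2$ and strictly increasing in $|s|$. Folding the integral onto $x>0$ gives

$$j_a(s)\ge\frac\varepsilon{P_n}\int_0^\infty\big[G_s(1-G_s)-G_0(1-G_0)\big]dx .$$

The last integral depends only on $|s|$, vanishes at $0$, and is strictly increasing. The bounds on $J_n$ follow. ∎

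### B.3 The Cascade

Fix an integer $B=B(d)\ge3$ such that $Cw_n+3\le B\beta_n$, where $C$ is the constant of Lemma 3. Set $K=256B$ and

$$t_n=\sum_{k\ge n}\frac{8p_{k+1}}{\beta_k},\qquad\text{so that}\qquad e^{-\beta_n(t_n-t_{n+1})}=m_{n+1}^8 .$$

By (9), $t_{n_0}\le1$ when $n_0$ is large.

**Lemma 6.** *For each $N>n_0$, the system (11) has two solutions $U,\tilde U$ with the following properties.*

1. *Initially $X_n=\tilde X_n=D_n\vartheta_n$ for all $n$, and $S_n=\tilde S_n$ for $n<N$. Moreover $S_{n_0}\equiv\tilde S_{n_0}\equiv S_N\equiv0$.*
2. *For $n>n_0$, we have $e_1\cdot S_n(t_n)=0$ and $\max(|S_n(t_n)|,|\tilde S_n(t_n)|)=r$.*
3. *For $n>n_0$ and $t\le t_n$,*

$$\max(|S_n(t)|,|\tilde S_n(t)|)\le r\,e^{\beta_n(t-t_n)/2}.\tag{17}$$

*Proof.* Take vectors $(s_n)_{n_0<n\le N}$ in the closed disc of radius $r$. Solve (11) with the initial data in item 1, using $\tilde S_n(0)=s_n$.

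Evaluate $L_n$ along each solution after replacing its $n$th half-separation by the nearest point of the disc. Let $\Gamma_n(t)$ and $\tilde\Gamma_n(t)$ be the fundamental matrices of the two resulting linear equations. By Lemma 4, they increase the norm of every vector at logarithmic rate at least $\beta_n/2$. Define

$$z_n=\Gamma_n(t_n)^{-1}e_2,\qquad s_n^{\rm new}=\frac{r\,z_n}{\max(1,|\tilde\Gamma_n(t_n)z_n|)}\quad(n<N),\qquad s_N^{\rm new}=r\,\tilde\Gamma_N(t_N)^{-1}e_1 .$$

This is a continuous self-map of the product of discs, so Brouwer's theorem gives a fixed point. At that point the solutions of the linear equations satisfy items 2 and 3, and stay inside the open disc before $t_n$. They agree with $S_n$ and $\tilde S_n$ until these leave the disc, and hence on all of $[0,t_n]$. ∎

**Lemma 7.** *These solutions satisfy $|S_n(t_n)|\le m_n$ and $|\tilde S_n(t_n)|=r$ for all $n_0<n\le N$.*

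*Proof.* Since $m_n<r$, the first assertion implies the second. It holds for $n=N$. We assume it at level $n+1$ and prove it at level $n$. Write $P=P_n$ and $\beta=\beta_n$. On $[0,t_n]$, define

$$g(t)=\begin{cases}e^{B\beta(t-t_{n+1})},&t\le t_{n+1},\\ e^{\beta(t-t_{n+1})/4},&t\ge t_{n+1}.\end{cases}$$

*Step (1): a rough bound on all differences.* Let $t\le t_{n+1}$. For $j\ge n+2$, (9) gives

$$2B\beta(t_{n+1}-t_j)\le16Bp_j\sum_{k\ge1}(2/K)^k\le p_j/4 .$$

By (17) and admissibility, it follows that

$$|S_{n+1}|+|\tilde S_{n+1}|\le g^2,\qquad|\delta S_j|\le2p_j^3e^{2B\beta(t-t_j)}\le m_j^{-1/2}g^2 .$$

Let $y$ be the maximum of $\Delta_k$ for $k\le n$, of $|\delta X_{n+1}|$, and of $m_j^{1/2}|\delta X_j|$ for $j\ge n+2$. Then $R_k\le y+g^2$ for $k\le n+1$, and $R_j\le m_j^{-1/2}(y+g^2)$ for $j\ge n+2$. Since $y(0)=0$, Lemma 3 gives

$$y(t)\le\int_0^t(B\beta y+2g^2)\,ds .$$

By Grönwall's lemma, $y\le g^2$ on $[0,t_{n+1}]$. After $t_{n+1}$ we use admissibility and $g\ge1$. Thus, on all of $[0,t_n]$,

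$$\Delta_k\le Pg\quad(k\le n+1),\qquad\Delta_j\le2m_j^{-1/2}g\quad(j\ge n+2).\tag{18}$$

*Step (2): sharper bounds.* By (18), the levels $j\ge n+2$ contribute at most $m_{n+1}^2g$ to each $R_k$ with $k\le n+1$. Integrating the equation for $X_{n+1}$ therefore gives

$$|\delta X_{n+1}|\le Pg/D_{n+1}.\tag{19}$$

Before $t_{n+1}$, Step (1) and (17) give $|\delta S_n|\le\min(g^2,m_{n+1}^4)$. After $t_{n+1}$, (17) gives $|S_n|+|\tilde S_n|\le m_{n+1}^2g$. In both cases,

$$|\delta S_n|\le m_{n+1}^2g.\tag{20}$$

Let $y_1$ be the maximum of $|\delta X_n|$ and of $\Delta_k$ for $k<n$. For $k\le n$ we now have $R_k\le y_1+Pc_ng$. Hence $y_1(t)\le\int_0^t(B\beta_{n-1}y_1+Pc_ng)\,ds$. Since $B\beta_{n-1}\le\beta/128$ and $g'\ge\beta g/4$, Grönwall's lemma gives

$$y_1\le Pc_ng.\tag{21}$$

*Step (3): the perturbation of $M_n$.* Put $J(t)=J_n(t,\vartheta_n\cdot\tilde S_{n+1}(t))$. We claim that

$$\|\delta M_n+J\,\vartheta_n\vartheta_n^{\mathsf T}\|\le Pc_n\,m_n^{1/(8B)}g\qquad\text{on }[0,t_n].\tag{22}$$

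Let $\hat U$ be $U$ with $S_{n+1}$ replaced by $\tilde S_{n+1}$. We compare $\tilde U$ with $\hat U$, then $\hat U$ with $U^\circ$, and finally $U^\circ$ with $U$.

First, Lemma 3 and (18)–(21) give $\|M_n(\tilde U)-M_n(\hat U)\|\le Pc_ng/D_n$.

Second, Lemmas 3 and 5 give

$$\|M_n(\hat U)-M_n(U^\circ)+J\vartheta_n\vartheta_n^{\mathsf T}\|\le P\min\big(c_n|\tilde S_{n+1}|,\ c_n/D_n+|S_n|\big).$$

Before $t_{n+1}$, this is at most $Pc_n\min(g^2,D_n^{-1})\le Pc_nD_n^{-1/2}g$. After $t_{n+1}$, it is at most $Pc_ng/D_n$.

Third, $\|M_n(U^\circ)-M_n(U)\|\le Pc_n|S_{n+1}|$ by Lemma 3. Before $t_{n+1}$, the induction hypothesis and Lemma 4 give $|S_{n+1}|\le m_{n+1}g$. Lemma 3, applied to $U$ and $U^\circ$, also gives $|\dot S_{n+1}|\le B\beta_{n+1}|S_{n+1}|$. So after $t_{n+1}$,

$$|S_{n+1}|\le\min\big(p_{n+1}^3,\ m_{n+1}e^{2BK\beta(t-t_{n+1})}\big)\le P\big(m_{n+1}e^{2BK\beta(t-t_{n+1})}\big)^{1/(8BK)}=Pm_n^{1/(8B)}g .$$

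Adding the three comparisons proves (22).

*Step (4): a lower bound on $J$.* On the interval $\mathcal I=[t_{n+1}-1/\beta_{n+1},\,t_{n+1}]$, the induction hypothesis and Lemma 4 give $r/10\le|\tilde S_{n+1}|\le r$.

Suppose that $|\vartheta_n\cdot\tilde S_{n+1}|\le r/100$ throughout $\mathcal I$. Since $\operatorname{diag}(2,1)\vartheta_n=\frac32\vartheta_n+\frac12\vartheta_{n+1}$, Lemma 4 would give

$$\Big|\frac d{dt}\,\vartheta_n\cdot\tilde S_{n+1}\Big|\ge(0.49-0.15-0.01)\,\beta_{n+1}|\tilde S_{n+1}|\ge0.03\,r\beta_{n+1}.$$

The function would then change by more than $r/50$ across $\mathcal I$, a contradiction. So its absolute value exceeds $r/100$ somewhere in $\mathcal I$. Its derivative is at most $2.01\,r\beta_{n+1}$ in absolute value. Hence $|\vartheta_n\cdot\tilde S_{n+1}|\ge r/200$ on a subinterval of length $1/(500\beta_{n+1})$. By Lemma 5,

$$\int_{\mathcal I}J\,dt\ge c_n/P.\tag{23}$$

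*Step (5): amplification.* We may assume that $S_n(t_n)\ne0$. Let $\zeta$ solve $\dot\zeta=-L_n(\tilde U)\zeta$ with $\zeta(t_n)=e_1$. Differentiating $\zeta\cdot\delta S_n$ and using items 1 and 2 of Lemma 6 gives

$$e_1\cdot\tilde S_n(t_n)=\int_0^{t_n}\zeta\cdot(\delta M_n)S_n\,dt.\tag{24}$$

Consider the slopes $(e_1\cdot S_n)/(e_2\cdot S_n)$ and $(e_2\cdot\zeta)/(e_1\cdot\zeta)$. Both vanish at $t_n$. By Lemma 4, each satisfies $|\dot s-\beta s|\le\beta(1+s^2)/100$. Going backward in time, they therefore remain in $[-0.1,0.1]$.

It follows that $\vartheta_n\cdot\zeta$ and $\vartheta_n\cdot S_n$ have constant signs, with absolute values at least $|\zeta|/2$ and $|S_n|/2$. By Lemma 4, it also follows that $W=|\zeta||S_n|$ satisfies $\beta/2\le-\dot W/W\le2\beta$. Thus $W$ is decreasing, and

$$\int_0^{t_n}Wg\,dt\le\frac5\beta\,W(t_{n+1}),\qquad W(t_{n+1})\ge m_{n+1}^{-4}|S_n(t_n)| .$$

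Insert (22) into (24), and use $J\ge0$ and (23). We obtain

$$r\ge\frac14\int_0^{t_n}WJ\,dt-Pc_nm_n^{1/(8B)}\int_0^{t_n}Wg\,dt\ge\frac{c_n}P\,W(t_{n+1})\ge\frac{|S_n(t_n)|}{Pm_{n+1}^2}.$$

Hence $|S_n(t_n)|\le Pm_{n+1}^2\le m_n$. The induction hypothesis contains no unspecified constant, so a single choice of $n_0$ works at every level. ∎

### B.4 Passage to Infinitely Many Pairs

The solutions in Lemma 6 exist for all $t\ge0$. Each atom $x$ of level $n$ satisfies $|\dot x|\le|x|/d+Cw_n$, uniformly in $N$. By a diagonal argument, all trajectories of both solutions converge locally uniformly along a sequence $N\to\infty$.

Represent the atoms of each level $n>n_0$ by two events of probability $m_n/2$, all disjoint, on one probability space. Assign the rest of the space to level $n_0$. In the system truncated at $N$, assign the events of levels above $N$ to level $n_0$ as well. At each time, the resulting random vectors converge almost surely to limits $\mathbf X_t$ and $\tilde{\mathbf X}_t$. By Lemma 1, their velocities converge on each of these events. Dominated convergence gives

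$$\mathbf X_t=\mathbf X_0+\int_0^tv[\operatorname{law}\mathbf X_s](\mathbf X_s)\,ds,$$

and likewise for $\tilde{\mathbf X}$.

The truncated initial data differ only at level $N$, so $\mathbf X_0=\tilde{\mathbf X}_0$. This vector is square-integrable, since $\sum m_n(D_n+1)^2<\infty$. The bound $\|b[\mu]\|_{L^2(\mu)}\le N_2$ makes both curves locally Lipschitz in $L^2$. Their laws are therefore solutions in the sense of Definition 1.

By (6) and Lemma 1, $\mathcal D=o(\|H\|_2)$ in Proposition 1. Thus $X\mapsto\mathcal E(\operatorname{law}X)$ is continuously differentiable on $L^2$, with gradient $-v[\operatorname{law}X](X)$. The chain rule gives the energy identity for both solutions.

Finally, take $n=n_0+1$. At time $t_n$, Lemma 7 shows that the atoms of level $n$ are at distance at most $2m_n<2r$ in one solution and exactly $2r$ in the other. By admissibility, in both solutions these are the only atoms in the closed ball of radius $2p_n^3$ around $e^{-t_n/d}D_n\vartheta_n$. The two measures therefore differ at time $t_n$. ∎
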